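# A Data-Scalable Interior-Point Method for PDE-Constrained Optimization with Bound Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the number of interior-point steps needed to solve a bound-constrained Gauss-Newton subproblem is controlled by the informativeness of the data, whatever the size of the mesh. The Hessian of such a subproblem is the sum of an $H^1$ regularization matrix, here a symmetric M-matrix, and a dense data-misfit term. When the latter has rank $k$, we give a deterministic method with strictly feasible iterates that reaches accuracy $\varepsilon$ in $O(\sqrt k\,\Lambda^9)$ steps, where $\Lambda$ is logarithmic in $k$, $1/\varepsilon$ and two norms of the data. The number of unknowns does not enter, and strict complementarity is not assumed. A step costs as much as one solution of an interior-point Gauss-Newton system by the Woodbury formula. The result extends to misfit Hessians of full rank, with $k$ the number of data-informed eigenvalues. For the Gauss-Newton subproblems of an elliptic coefficient problem with regularization parameter $\gamma$, it gives a mesh-independent count of order $\gamma^{-1/4}$, up to logarithms.

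## 1 Introduction

Inverse problems governed by partial differential equations (PDEs) often carry pointwise bounds on the unknown parameter field. After discretization there is one bound per parameter degree of freedom, so the number $n$ of inequalities grows without limit under mesh refinement. The data, however, typically inform only a modest number $k$ of parameter directions. A scalable solver should take a number of steps that depends on $k$ and not on $n$.

Hartland, Petra, Petra and Wang [1] develop this principle for the linear systems of an interior-point (IP) Gauss-Newton method. They bound the preconditioned spectrum by that of the regularization-preconditioned misfit Hessian, uniformly in the barrier parameter. For the outer iteration their evidence is numerical: 28 to 29 linear solves suffice, on average, for $n$ between $1.5\times10^5$ and $1.5\times10^8$. General IP theory only gives a bound proportional to $\sqrt n$.

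In this work, we prove the principle for the outer iteration of a new method, applied to the bound-constrained Gauss-Newton subproblem. The difficulty is that each part of the Hessian destroys the useful structure of the other. The regularization obeys a maximum principle but has full rank. The misfit has low rank but is dense and has no sign pattern.

We therefore carry $k$ auxiliary fields alongside the parameter and couple them to it through a Gaussian average of a penalty. The coupling has a nearly isotropic Hessian at every node. This gives a maximum principle for the coupled fields (Section 4.1). It also leaves a problem in the data space whose Hessian is controlled by its own residual (Section 4.2).

**Related work.** IP methods in function space have been analyzed for bounded controls with an $L^2$ cost [2, 3]. With $H^1$ regularization the problem is of obstacle type, and on such problems primal-dual active set methods are mesh dependent [4]. The total complexity bounds for the Hilbert space IP method of [5] are polynomial in $1/\varepsilon$.

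The closest results are two improvements of the $\tilde O(\sqrt n)$ bound of [6], where $\tilde O$ hides logarithms. Lee and Sidford [7] solve linear programs with $k$ equations in $\tilde O(\sqrt k)$ steps. This does not cover a stiffness matrix, since expressing it through equations raises their number to order $n$. For an M-matrix Hessian with no misfit term, Vladu [8] obtains $\tilde O(n^{1/3})$ steps. Liu, Sidford and Tu [9] obtain a polylogarithmic count for M-matrix scaling and note that their argument fails for the quadratic program.

The problem without a misfit term also has a combinatorial algorithm of nearly linear cost [10]. Any solver for it handles a misfit of rank $k$ in $\tilde O(k)$ sequential calls, by cutting planes [11]. For the number of IP linear systems with both terms present, we know of no earlier bound better than $\tilde O(\min\{\sqrt n,\,kn^{1/3}\})$.

Several ingredients below are borrowed. A Gaussian average combined with a log-determinant is the objective of Gaussian variational inference [12, 13]. The resulting ellipsoid plays the role of those in [7, 11]. Smoothing complementarity conditions by convolution appears in [14], and maximum-norm analyses of Newton-type methods appear in [9, 15].

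**Contributions.** We provide (1) an interior path-following method that needs $\tilde O(\sqrt k)$ steps, independently of $n$, for any M-matrix Hessian with a positive semidefinite perturbation of rank $k$ (Theorem 1); (2) an extension to Hessians of full rank and to nonquadratic objectives (Theorem 2); (3) an explicit mesh-independent bound for the Gauss-Newton subproblems of the example in [1] (Corollary 1).

## 2 Preliminaries

In this section we formulate the problem, state the main result, and fix a scaling of the data.

**Notation.** The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, with inner product $\langle\cdot,\cdot\rangle$, and $\|\cdot\|$ denotes the spectral norm. For a matrix $U$ with rows $U_i$ we write $\|U\|_\infty=\max_i|U_i|$ and $\|U\|_A^2=\langle U,AU\rangle$. The vector of ones is $\mathbf 1$, and $t_-=\max\{-t,0\}$.

A *Stieltjes matrix*, or symmetric M-matrix, is symmetric positive definite with nonpositive off-diagonal entries. Its inverse is entrywise nonnegative. For such a matrix $A$, the norm
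$$\|v\|_*=\big\|(|v_i|)_{i}\big\|_{A^{-1}}$$
is therefore increasing in each $|v_i|$ and dominates $\|v\|_{A^{-1}}$. It is a discrete $H^{-1}$ norm of the absolute value of $v$.

### 2.1 Optimization problem formulation

Consider minimizing a quadratic objective $f_{\rm misfit}(u)+f_{\rm reg}(\rho)$ subject to a discretized PDE $c(u,\rho)=0$ and the bound $\rho\ge\rho_\ell$. Linearize the PDE, with Jacobians $J_u$ and $J_\rho$, eliminate the state, and put $x=\rho-\rho_\ell$. The result is the *Gauss-Newton subproblem*, a quadratic program on $x\ge0$ with Hessian
$$\hat H=H_{\rho,\rho}+\hat H_d,\qquad \hat H_d=(J_u^{-1}J_\rho)^\top H_{u,u}(J_u^{-1}J_\rho).$$
Here $H_{\rho,\rho}$ and $H_{u,u}$ are the Hessians of $f_{\rm reg}$ and $f_{\rm misfit}$. If $c$ is affine, the subproblem is the whole problem. We use the following weak form of the structural hypothesis in [1].

**Property (P).** The number of eigenvalues of $H_{\rho,\rho}^{-1}\hat H_d$ that exceed $1/2$ is bounded independently of the mesh.

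Until Section 5 we take the misfit Hessian to have exactly low rank and study
$$\min_{x\ge0}\ Q(x)=\tfrac12x^\top Px+q^\top x,\qquad P=A+B^\top B. \tag{1}$$
Here $A\in\mathbb R^{n\times n}$ is a Stieltjes matrix and $B\in\mathbb R^{k\times n}$ is arbitrary, with $1\le k\le n$. Let $x^\star$ be the minimizer, and let $b_i$ be the Euclidean norm of the $i$-th column of $B$.

### 2.2 Cost model and main result

A *step* consists of one solve with $A+D$ for $k+1$ right-hand sides, where $D\ge0$ is diagonal, together with $O(nk^2)$ further operations. This is the cost of solving one IP-Gauss-Newton system, with matrix $A+D+B^\top B$, by the Woodbury formula; compare [16]. The matrix $A+D$ has the form of the block that is treated by multigrid in [1]. We assume exact arithmetic, including the evaluation of the error function and one scalar root.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. For $\varepsilon>0$ let*
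$$\Lambda=C_0\log\big[k\,(2+\|b\|_*)(2+\|q\|_*/\varepsilon)\big].$$
*Algorithm 2 below, applied after the scaling of Section 2.3, returns $x$ with $\|x-x^\star\|_P\le\varepsilon$ in $O(\sqrt k\,\Lambda^9)$ steps. The implied constant is absolute, and all parameter iterates are strictly positive.*

### 2.3 Scaling

Dividing $x$, $q$ and the tolerance by $\|q\|_*+\varepsilon$, we may assume $\|q\|_*\le1$. Put
$$s_i=|q_i|+\frac{b_i}{1+\|b\|_*}+\frac1{\|\mathbf 1\|_*},\qquad V=\operatorname{diag}(A^{-1}s).$$
The diagonal of $V$ is positive, and $1\le\|s\|_*\le3$. Substitute $Vx$ for $x$ and divide $Q$ by $\|s\|_*^2$. This preserves the Stieltjes property and the form of a step. It changes the $P$-norm by the factor $\|s\|_*$, so we divide the tolerance by $3$. Keeping the old names, we now have
$$m:=A\mathbf 1>0,\quad \sum_im_i=1,\quad |q_i|\le m_i,\quad b_i\le\Gamma m_i, \tag{2}$$
where $\Gamma=3(1+\|b\|_*)$ is computed from the original data.

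Let $M=\operatorname{diag}(m)$. The matrix $A-M$ is a graph Laplacian, so $A\succeq M$. By Cauchy-Schwarz,
$$|q^\top x|\le\|x\|_A,\qquad |BU|\le\Gamma\|U\|_A,\qquad \|x\|_P\le2\Gamma\|x\|_A. \tag{3}$$
Since $\|x^\star\|_P^2=-q^\top x^\star$, we also have $\|x^\star\|_P\le1$.

Set $\tau=e^{-\Lambda}$. The scaled tolerance satisfies $k\Gamma/\varepsilon\le e^{3\Lambda/C_0}$, and $\Lambda\ge C_0$. Hence for any fixed $C,a,a'>0$,
$$C(\Lambda k\Gamma/\varepsilon)^a\,\tau^{a'}\le1 \tag{4}$$
when $C_0$ is large. We use (4) for finitely many triples $(C,a,a')$, and these determine $C_0$.

## 3 A lifted interior-point method

We first define a subproblem in $k+1$ fields, and then a central path for its multipliers. The constants are
$$\kappa=(200\Lambda)^2,\quad \nu=4000\Lambda,\quad r=\frac1{12\nu},\quad \delta_*=\tau^{3/4},\quad \Gamma_1=3\Gamma\sqrt k.$$

### 3.1 The lifted subproblem

Let $\varphi(t)=t_-^2/(2\tau)+\tau t^2/2$, and let $\xi$ be a standard normal vector in $\mathbb R^{k+1}$. For $w=(w_0,w')\in\mathbb R\times\mathbb R^{k+1}$ with $w'\ne0$, define
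$$\omega(w)=\mathbb E\,\varphi(w_0+\Lambda^{-1/2}\xi^\top w'),\qquad d(w)=\mathbb E\,\varphi''(w_0+\Lambda^{-1/2}\xi^\top w').$$
Both functions are smooth and have closed forms in terms of the error function. The function $\omega$ is nonnegative, convex and positively homogeneous of degree two, and $\tau\le d\le2/\tau$. The following is proved in Appendix A.

**Proposition 1.** *For every $w$ with $w'\neq0$,*
$$\nabla_{w'}\omega=\frac{d}{\Lambda}\,w',\qquad \frac{10d}{\kappa}I\preceq\nabla^2\omega\preceq10d\,I,\qquad |\nabla\log d|\le\frac{10\Lambda}{|w'|}.$$

Thus $d$ varies over a range exponential in $\Lambda$, while the condition number of $\nabla^2\omega$ at any single point is only $O(\Lambda^2)$.

The unknown of the lifted subproblem is $U=(x,L)\in\mathbb R^{n\times(1+k)}$. Its first column is the parameter and its other columns are the auxiliary fields. Given a multiplier $Y=(y,E)\in\mathbb R^{k\times(1+k)}$ and $\delta>0$, let $U_\delta(Y)$ minimize the strongly convex function
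$$\tfrac12\|U\|_A^2+q^\top x+\langle Y,BU\rangle+\sum_im_i\,\omega(U_i,\delta). \tag{5}$$
In $\omega(U_i,\delta)$ we take $w_0=x_i$ and $w'=(L_i,\delta)$. Let $N_\delta(U)$ be the matrix with rows $\nabla_{U_i}\omega(U_i,\delta)$. The optimality condition is
$$AU+MN_\delta(U)=F,\qquad F=-(q,0)-B^\top Y. \tag{6}$$
If $|Y|\le2\sqrt k$, then $|F_i|\le\Gamma_1m_i$ by (2). We abbreviate $U(Y)=U_{\delta_*}(Y)$. Let $t_0$ be the unique root of the increasing function $t\mapsto t+\partial_{w_0}\omega(t,0,1)$.

> **Algorithm 1** (approximation of $U(Y)$).
> Set $\theta=1/(160\Lambda\kappa^{3/2})$, $\delta=20\Lambda\Gamma_1$ and $U=(\delta t_0\mathbf 1,0)$. Repeat $\lceil2\Lambda/\theta\rceil$ times:
> 1. $D\leftarrow\operatorname{diag}\big(20\,m_i\,d(U_i,\delta)\big)$.
> 2. $U\leftarrow(A+D)^{-1}\big(F+DU-MN_\delta(U)\big)$.
> 3. $\delta\leftarrow\max\{(1-\theta)\delta,\delta_*\}$.
>
> Return $\tilde U=U$.

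### 3.2 The central path

Let $Y_0=(0,I)$. For $\mu>0$ define
$$G_\mu(Y)=(1+\mu)Y-BU(Y),\qquad R_\mu(Y)=\mu^{-1}E^\top G_\mu(Y)-Y_0. \tag{7}$$
We call $Y$ a *center* if $R_\mu(Y)=0$. If $\Phi(Y)$ denotes the minimum of (5) at $\delta=\delta_*$, the centers are the stationary points of
$$\tfrac12(1+\mu)|Y|^2-\Phi(Y)-\mu\log|\det E|.$$
The barrier thus acts on a $k\times k$ matrix, in place of $n$ slack variables. For $Z\in\mathbb R^{k\times(1+k)}$ we write $Z_E$ for its last $k$ columns.

> **Algorithm 2** (path following).
> Set $\beta=r/(144\nu^2\sqrt k)$, $\mu=1/\tau$ and $Y=Y_0$. While $\mu>\tau$:
> 1. Compute $\tilde U$ by Algorithm 1.
> 2. Compute $\tilde R$ from (7) with $\tilde U$ in place of $U(Y)$, and replace $\tilde R_E$ by its symmetric part.
> 3. $Y\leftarrow Y-E\tilde R/(3\nu)$ and $\mu\leftarrow\mu/(1+\beta)$.
>
> Run Algorithm 1 once more and return the first column of $\tilde U$.

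## 4 Convergence of the inner and outer iterations

The inner iteration is analyzed in the maximum norm, and the outer iteration in the Frobenius norm of $R_\mu$. Neither argument involves $n$.

### 4.1 A maximum-norm contraction for the lifted subproblem

Suppose that row $i$ of a matrix $V$ has the largest norm. The sign pattern of $A$ and (2) give the maximum principle
$$\langle V_i,(AV)_i\rangle\ge\Big(A_{ii}+\sum_{j\ne i}A_{ij}\Big)|V_i|^2=m_i|V_i|^2. \tag{8}$$
Appendix B derives the following estimates from it.

**Proposition 2.** *Let $|Y|\le2\sqrt k$ and write $U_\delta=U_\delta(Y)$. Then*

*(a) $\|U_\delta-U_{\delta'}\|_\infty\le\sqrt\kappa\,|\delta-\delta'|$;*

*(b) $\|U_\delta-(\delta t_0\mathbf 1,0)\|_\infty\le\Gamma_1$;*

*(c) for $\delta\ge\delta_*$, every entry of the first column of $U_\delta$ is at least $\delta/\sqrt\Lambda$.*

**Proposition 3.** *Let $|Y|\le2\sqrt k$. Algorithm 1 takes $O(\Lambda^5)$ steps, all its iterates have a positive first column, and $\|\tilde U-U(Y)\|_A\le\tau$.*

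*Proof.* The count follows from $1/\theta=O(\Lambda^4)$. We show that the algorithm maintains
$$\|U-U_\delta\|_\infty\le\frac{\delta}{20\Lambda}. \tag{9}$$
This holds initially by Proposition 2(b), and it implies positivity by Proposition 2(c).

Assume (9). Put $e=U-U_\delta$ and $d_i=d(U_i,\delta)$. On the segment from $(U_i,\delta)$ to $((U_\delta)_i,\delta)$ we have $|w'|\ge\delta$. By Proposition 1, $\log d$ varies by at most $1/2$ on this segment. The mean $H_i$ of $\nabla^2_{U_i}\omega$ over it therefore has eigenvalues in $[5d_i/\kappa,\,20d_i]$.

Let $U^+$ be the result of line 2 and let $e^+=U^+-U_\delta$. Subtracting (6) gives
$$(A+D)e^+=DZ,\qquad Z_i=\Big(I-\frac{H_i}{20d_i}\Big)e_i. \tag{10}$$
Apply (8) to a largest row of $e^+$. This yields
$$\|e^+\|_\infty\le\|Z\|_\infty\le\Big(1-\frac1{4\kappa}\Big)\|e\|_\infty.$$
By Proposition 2(a), line 3 increases the error by at most $\sqrt\kappa\,\theta\delta=(8\kappa)^{-1}\delta/(20\Lambda)$. Since $\theta\le1/(8\kappa)$, (9) holds for the new $U$ and $\delta$.

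By (4), $20\Lambda\Gamma_1/\delta_*\le e^\Lambda$, so $\delta=\delta_*$ after $\lceil\Lambda/\theta\rceil$ steps. More than $8\kappa\Lambda+1$ steps remain. Hence $\|e\|_\infty\le\tau^2$ before the last one. For that step, pair (10) with $e^+$ and use $\operatorname{tr}D\le40/\tau$ to obtain
$$\|e^+\|_A\le\|Z\|_D\le(40/\tau)^{1/2}\tau^2\le\tau.\qquad\square$$

### 4.2 Centering in the data space

The next result shows that one $k\times k$ matrix describes both the residual and the derivative of $G_\mu$. A small residual therefore certifies a good preconditioner, and no bound on third derivatives is needed.

**Proposition 4.** *For any $Y$ put*
$$D_Y=\Lambda^{-1}\operatorname{diag}\big(m_i\,d(U(Y)_i,\delta_*)\big),\qquad S=(1+\mu)I+B(A+D_Y)^{-1}B^\top.$$
*Then $R_\mu(Y)_E=\mu^{-1}E^\top SE-I$. The derivative $G_\mu'(Y)$ is self-adjoint, and for every $Z$,*
$$\nu^{-1}\langle Z,SZ\rangle\le\langle Z,G'_\mu(Y)Z\rangle\le\nu\langle Z,SZ\rangle. \tag{11}$$

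*Proof.* By the first identity of Proposition 1, the last $k$ columns of (6) read $(A+D_Y)L=-B^\top E$. Hence $G_\mu(Y)_E=SE$, which is the first claim.

The implicit function theorem shows that $U(Y)$ is smooth and that
$$G_\mu'(Y)Z=(1+\mu)Z+B(A+\mathcal M)^{-1}B^\top Z.$$
Here $\mathcal M$ acts on row $i$ by the symmetric matrix $m_i\nabla^2_{U_i}\omega$. Proposition 1 gives $(10\Lambda/\kappa)D_Y\preceq\mathcal M\preceq10\Lambda D_Y$ as operators on $\mathbb R^{n\times(1+k)}$. Since $10\Lambda/\kappa=1/\nu$,
$$\nu^{-1}(A+D_Y)\preceq A+\mathcal M\preceq\nu(A+D_Y).$$
Inverting these inequalities gives (11). $\square$

**Proposition 5.** *Let $R=R_\mu(Y)$ satisfy $|R|\le r$. Suppose that $\tilde R_E$ is symmetric and $|\tilde R-R|\le\zeta\le r/2$. Then*
$$\Big|R_\mu\Big(Y-\frac{E\tilde R}{3\nu}\Big)\Big|\le\Big(1-\frac1{18\nu^2}\Big)|R|+2\zeta.$$

*Proof.* Let $Y(t)=Y-tE\tilde R$, so that $E(t)=E(I-t\tilde R_E)$. Let $R(t)$ and $S(t)$ be the corresponding residual and the matrix of Proposition 4. Fix $0<t\le1/(3\nu)$ and suppose that $|R(s)|\le1/2$ for $0\le s\le t$.

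By Proposition 4, the eigenvalues of $\mu^{-1}E(s)^\top S(s)E(s)$ lie in $[1/2,3/2]$. Since $\|s\tilde R_E\|\le1/10$, those of $\mu^{-1}E^\top S(s)E$ lie in $[1/3,2]$. By (11), the self-adjoint operator
$$\mathcal HZ=\frac1{\mu t}\int_0^tE^\top G_\mu'(Y(s))[EZ]\,ds$$
has its spectrum in $[1/(3\nu),2\nu]$.

Let $\Pi Z=(0,Z_E)$. This is an orthogonal projection, and $\tilde R_EY_0=\Pi\tilde R$. Using the symmetry of $\tilde R_E$, we compute
$$\begin{aligned}R(t)&=(I-t\tilde R_E)(Y_0+R-t\mathcal H\tilde R)-Y_0\\&=(R-\tilde R)+\big(I-t(\mathcal H+\Pi)\big)\tilde R-t\tilde R_E\,(R-t\mathcal H\tilde R).\end{aligned}$$
Because $t(2\nu+1)\le1$, the operator $I-t(\mathcal H+\Pi)$ has norm at most $1-t/(3\nu)$. Moreover,
$$|R-t\mathcal H\tilde R|\le\zeta+|\tilde R|\le2r=\frac1{6\nu}.$$
Therefore
$$|R(t)|\le\zeta+\Big(1-\frac t{6\nu}\Big)|\tilde R|\le\Big(1-\frac t{6\nu}\Big)|R|+2\zeta.$$
The right side is at most $2r<1/2$. By continuity, the supposition holds up to $t=1/(3\nu)$, where this bound is the claim. $\square$

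We also need an energy estimate. By convexity,
$$\langle\nabla_{U_i}\omega(U_i,\delta_*),U_i\rangle\ge-\omega(0,\delta_*)\ge-\delta_*^2/\tau=-\sqrt\tau.$$
Pairing (6) with $U=U(Y)$ thus gives, for every $Y$,
$$\|U\|_A^2+q^\top x+\langle Y,BU\rangle\le\sqrt\tau. \tag{12}$$

**Proposition 6.** *Let $|R_\mu(Y)|\le r$. Then $\|E\|^2\le\frac32\mu/(1+\mu)$, and there is a center $Y_c$ with*
$$|Y-Y_c|^2\le\frac\mu{1+\mu},\qquad |Y_c|\le\sqrt k.$$
*In particular $|Y|\le2\sqrt k$. If $\mu\le\tau$, the first column $x$ of $U(Y_c)$ satisfies $\|x-x^\star\|_P\le2\tau^{1/4}$.*

*Proof.* The bound on $E$ follows from $(1+\mu)E^\top E\preceq E^\top SE\preceq\frac32\mu I$.

Iterate Proposition 5 with $\mu$ fixed and $\tilde R=R$. This is allowed because $R_E$ is symmetric. The residual norms decrease geometrically and sum to at most $18\nu^2r$. Since $18\nu^2r/(3\nu)=1/2$, the total displacement is at most $\frac12\big(\frac32\mu/(1+\mu)\big)^{1/2}$. The iterates therefore converge to a center $Y_c$ within the stated distance.

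Write $Y_c=(y,E_c)$ and $U=U(Y_c)$. By Proposition 4, $E_c$ is invertible, so $G_\mu(Y_c)=(0,\mu E_c^{-\top})$. Hence $Bx=(1+\mu)y$ and $\langle Y_c,BU\rangle=(1+\mu)|Y_c|^2-\mu k$. Now (12) gives
$$(1+\mu)|Y_c|^2+\|x\|_A^2+q^\top x\le\mu k+\sqrt\tau. \tag{13}$$
By (3), $\|x\|_A^2+q^\top x\ge\|x\|_A^2-\|x\|_A\ge-1/4$. It follows that $|Y_c|^2\le k$.

Suppose that $\mu\le\tau$. The right side of (13) is then at most $2\sqrt\tau$, so $\|x\|_A\le2$ and $|y|\le1$. Put $z=Ax+q+B^\top y$. Then
$$\nabla Q(x)=z+\mu B^\top y,\qquad x^\top z\le2\sqrt\tau,$$
the latter by (13). Since $\partial_{w_0}\omega\le\tau w_0$, the first column of (6) gives $z\ge-\tau Mx$. Hence $-z^\top x^\star\le2\tau$.

The vector $x$ is feasible by Proposition 2(c), so $\nabla Q(x^\star)^\top(x-x^\star)\ge0$. Consequently,
$$\|x-x^\star\|_P^2\le\nabla Q(x)^\top(x-x^\star)\le2\sqrt\tau+2\tau+\mu|y|\big(|Bx|+|Bx^\star|\big)\le4\sqrt\tau.\qquad\square$$

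### 4.3 Computational cost of the proposed method

*Proof of Theorem 1.* We show that $|R_\mu(Y)|\le r$ whenever the loop condition of Algorithm 2 is tested. By Proposition 6, every call of Algorithm 1 is then covered by Proposition 3.

Initially $R_\mu(Y_0)=\tau\,(Y_0-BU(Y_0))$. From (3) and (12) we get $\|U(Y_0)\|_A\le2+\Gamma\sqrt k$. The initial residual is therefore at most $r$, by (3) and (4).

Suppose that the invariant holds and $\mu>\tau$. Symmetrizing $\tilde R_E$ does not increase its error, because $R_E$ is symmetric. Thus
$$|\tilde R-R|\le\mu^{-1}\|E\|\,\Gamma\tau\le2\Gamma\sqrt\tau\le\frac r{72\nu^2}.$$
By Proposition 5, the updated $Y$ satisfies $|R_\mu(Y)|\le r-r/(36\nu^2)$. For this $Y$, the definition (7) gives
$$R_{\mu/(1+\beta)}(Y)=R_\mu(Y)+\beta\big(R_\mu(Y)+Y_0-E^\top Y\big).$$
By Proposition 6, the bracket has norm at most $r+\sqrt k+\sqrt{3/2}\cdot2\sqrt k\le4\sqrt k$. Since $4\beta\sqrt k=r/(36\nu^2)$, the invariant is restored.

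The loop reduces $\mu$ from $e^\Lambda$ to at most $e^{-\Lambda}$ in $O(\Lambda/\beta)=O(\sqrt k\,\Lambda^4)$ passes. Each pass takes $O(\Lambda^5)$ steps, which gives the stated count.

At termination, let $Y_c$ be the center from Proposition 6. Subtract (6) at $Y$ and at $Y_c$, and pair the result with $U(Y)-U(Y_c)$. Convexity of $\omega$ and (3) give
$$\|U(Y)-U(Y_c)\|_A\le\Gamma|Y-Y_c|\le\Gamma\sqrt\tau.$$
By (3), (4) and Propositions 3 and 6, the output satisfies
$$\|x-x^\star\|_P\le2\Gamma(\tau+\Gamma\sqrt\tau)+2\tau^{1/4}\le\varepsilon.\qquad\square$$

**Remark 1.** The size of $B$ relative to $A$ enters only through $\Lambda$. With $k$ scalar observations, the step count is therefore only polylogarithmic in the regularization parameter. When $A$ is a small multiple of $I$ and $B$ is large, (1) is a regularized linear program with $k$ equations. The exponent $1/2$ then agrees with that of [7].

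## 5 Algorithmic scaling for PDE-constrained problems

In this section we remove the assumption of exactly low rank, and then estimate all constants for the example of [1].

### 5.1 Hessians of full rank and nonquadratic objectives

**Theorem 2.** *Let $x^\star$ be a KKT point of a $C^2$ function $f$ on $x\ge0$. Let $0<\varepsilon\le\varrho$ and $0\le\alpha<1$. Suppose that, on $\mathcal B=\{x\ge0:\|x-x^\star\|_P\le\varrho\}$,*
$$(1-\alpha)P\preceq\nabla^2f(x)\preceq(1+\alpha)P,\qquad \|\nabla f(x)-Px\|_*\le\Theta.$$
*Put $K=\lceil(1-\alpha)^{-1}\log(2\varrho/\varepsilon)\rceil$. From any $x^{(0)}\in\mathcal B$, a point $x>0$ with $\|x-x^\star\|_P\le\varepsilon$ can be computed with $K$ gradient evaluations and $O(K\sqrt k\,\Lambda_1^9)$ steps, where*
$$\Lambda_1=\log\Big[k(2+\|b\|_*)\Big(2+\frac{\Theta}{(1-\alpha)\varepsilon}\Big)\Big].$$

*Proof.* Obtain $x^{(j+1)}$ from Theorem 1 with $q=\nabla f(x^{(j)})-Px^{(j)}$ and tolerance $(1-\alpha)\varepsilon/2$. The exact minimizer is the projection of $x^{(j)}-P^{-1}\nabla f(x^{(j)})$ onto the orthant in the $P$-norm. This map fixes $x^\star$ and is $\alpha$-Lipschitz on $\mathcal B$. Hence
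$$\|x^{(j+1)}-x^\star\|_P\le\alpha\|x^{(j)}-x^\star\|_P+(1-\alpha)\varepsilon/2.$$
The iterates stay in $\mathcal B$, and the error after $K$ of them is at most $\alpha^K\varrho+\varepsilon/2\le\varepsilon$. $\square$

To apply this to a Gauss-Newton subproblem, suppose that $A=H_{\rho,\rho}$ is a Stieltjes matrix. Let $\hat H_dv_j=\lambda_jAv_j$, with the $v_j$ orthonormal in the $A$-inner product. Take as rows of $B$ the vectors $\sqrt{\lambda_j}\,Av_j$ with $\lambda_j>1/2$, or a single zero row if there are none. We regard these dominant eigenpairs as precomputed. Then
$$0\preceq\hat H_d-B^\top B\preceq\tfrac12A. \tag{14}$$
Theorem 2 applies on every ball with $\alpha=1/2$, and Property (P) bounds $k$.

**Remark 2.** It suffices that $H_{\rho,\rho}$ be spectrally equivalent to a Stieltjes matrix. If $cA\preceq H_{\rho,\rho}\preceq A$ with $c>0$, the same construction works with $\alpha=\max\{1-c,1/2\}$. One always has
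$$\|v\|_*^2\le\operatorname{cond}(A)\,\|v\|_{A^{-1}}^2,\qquad \|b\|_*^2\le\operatorname{cond}(A)\operatorname{tr}(BA^{-1}B^\top).$$
So the use of $\|\cdot\|_*$ adds at worst $O(\log\operatorname{cond}(A))$ to $\Lambda_1$. In the example below even this term is absent.

### 5.2 The nonlinear elliptic example problem

Following [1, Section 5.1], let $\Omega=(0,1)^2$, with left half $\Omega_{\rm left}$. The problem is to minimize
$$\tfrac12\|u-u_d\|^2_{L^2(\Omega_{\rm left})}+\tfrac\gamma2\|\rho\|^2_{H^1(\Omega)}$$
subject to $\rho\ge1$ and $-\nabla\cdot(\rho\nabla u)+u+u^3/3=g$, with zero flux on $\partial\Omega$.

We use any conforming finite element space for $u$, and bilinear elements on squares of side $h\le1$ for $\rho$. The off-diagonal entries of the element matrices of $A=H_{\rho,\rho}$ are $\gamma(h^2/18-1/6)$ and $\gamma(h^2/36-1/3)$. Hence $A$ is a Stieltjes matrix.

Linearize at any $(u_h,\rho_h)$ with $\rho_h\ge1$, and put
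$$\chi=\gamma^{-1/2}\|\nabla u_h\|_{L^\infty(\Omega)}.$$
Let $Tx$ be the restriction to $\Omega_{\rm left}$ of the finite element function $J_u^{-1}J_\rho x$. The subproblem has the objective
$$f(x)=\tfrac12\|Tx-r_d\|_{L^2}^2+\tfrac12\|x+\mathbf 1\|_A^2,$$
where $r_d$ is the data residual of the linearized state at $x=0$. In particular $\hat H_d=T^*T$.

**Corollary 1.** *At most $6\chi$ eigenvalues of $A^{-1}\hat H_d$ exceed $1/2$. Given the corresponding eigenpairs, the subproblem is solved to accuracy $\varepsilon$ in the $P$-norm in*
$$O\Big((1+\chi)^{1/2}\log^{10}\Big[(2+\chi)\Big(2+\frac{\sqrt\gamma+\|r_d\|_{L^2}}\varepsilon\Big)\Big]\Big)$$
*steps. The implied constant is absolute, and in particular independent of $h$.*

*Proof.* The eigenvalue count is Proposition 7(a) in Appendix C. The rows of $B$ are $T^*w_j$, where the functions $w_j=Tv_j/\sqrt{\lambda_j}$ are orthonormal. Proposition 7(b) gives $\|b\|_*\le\chi\sqrt k$.

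Let $\Pi_w$ be the orthogonal projection onto the span of the $w_j$. Then
$$\nabla f(x)-Px=A\mathbf 1+T^*\big((I-\Pi_w)Tx-r_d\big).$$
Since $A\mathbf 1\ge0$, we have $\|A\mathbf 1\|_*=\|\mathbf 1\|_A=\sqrt\gamma$. By (14), $\|(I-\Pi_w)Tx\|_{L^2}\le\|x\|_A$. Proposition 7(b) now gives
$$\|\nabla f(x)-Px\|_*\le\sqrt\gamma+\chi\big(\|x\|_A+\|r_d\|_{L^2}\big).$$

Put $\varrho=\varepsilon+\sqrt\gamma+\chi\|r_d\|_{L^2}$. Complementarity gives $\|x^\star\|_{\hat H}^2=-\nabla f(0)^\top x^\star$, and hence $\|x^\star\|_P\le\|\nabla f(0)\|_*\le\varrho$. Theorem 2 therefore applies with $x^{(0)}=0$, $\alpha=1/2$ and $\Theta=(1+2\chi)\varrho$. $\square$

## 6 Conclusion

We have shown that the limited informativeness of the data, which controls the Krylov iteration in [1], can also control the number of interior-point steps. For Gauss-Newton subproblems with M-matrix regularization, that number is the square root of the number of data-informed directions, up to logarithms. No regularity of the active set is required.

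The theorems concern the lifted method of Section 3. They do not prove mesh independence of the filter line-search log-barrier method in [1]. For nonconvex problems, they cover each Gauss-Newton subproblem and any neighborhood that satisfies the hypotheses of Theorem 2, but they do not bound the number of relinearizations from a remote starting point. The gain over cutting planes is in the number of sequential steps, and we claim none in total arithmetic. The constants and the powers of $\Lambda$ have not been optimized, and an implementation would need adaptive step lengths.

## Appendix

We now give three supporting results. Appendix A establishes the near isotropy of $\omega$. Appendix B derives the maximum-norm estimates for the lifted subproblem. Appendix C contains the finite element estimates used in Corollary 1.

### A Near isotropy of the averaged penalty

*Proof of Proposition 1.* The first identity is Gaussian integration by parts.

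Put $\sigma=|w'|/\sqrt\Lambda$, $g=\xi^\top w'/|w'|$ and $t=w_0/\sigma$. Let $\tilde{\mathbb E}$ denote expectation under the probability measure whose density, relative to the law of $\xi$, is
$$\frac{\varphi''(w_0+\sigma g)}{d}=\frac{\tau+\tau^{-1}1_{\{g<-t\}}}{d}\le2e^{2\Lambda}.$$
For any unit vector $v$, Jensen's inequality gives
$$\exp\big(\tilde{\mathbb E}(\xi^\top v)^2/4\big)\le2e^{2\Lambda}\,\mathbb E\,e^{(\xi^\top v)^2/4}=2\sqrt2\,e^{2\Lambda}.$$
Hence, for $\Lambda\ge5$,
$$\tilde{\mathbb E}(\xi^\top v)^2\le9\Lambda. \tag{15}$$

For a direction $e=(e_0,e')$, let $X=e_0+\Lambda^{-1/2}\xi^\top e'$ and $a=(\tilde{\mathbb E}X^2)^{1/2}$. Then $e^\top\nabla^2\omega\,e=d\,a^2$. By (15),
$$a\le|e_0|+3|e'|\le\sqrt{10}\,|e|,$$
which is the upper Hessian bound.

For the lower bound, we estimate the density of $g$ under the new measure. If $\mathsf n$ is the standard normal density, this density is
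$$s\mapsto\frac{\tau\,\mathsf n(s)}d+\frac{\mathsf n(s)1_{\{s<-t\}}}{\tau d}.$$
The first term is at most $1/2$. If $t\le0$, then $\tau d\ge1/2$ and the second term is at most $1$. If $t>0$, the second term is at most
$$\frac{\mathsf n(t)}{\tau d}=-\tilde{\mathbb E}g\le3\sqrt\Lambda.$$
So the density is bounded by $4\sqrt\Lambda$.

A density bounded by $c$ has variance at least $1/(12c^2)$. Thus $g$ has variance at least $1/(196\Lambda)$. The components of $\xi$ orthogonal to $w'$ remain standard normal and independent of $g$. It follows that $a\ge|e'|/(14\Lambda)$. By (15) we also have $|e_0|\le a+3|e'|$, so
$$|e|\le a+4|e'|\le57\Lambda a.$$
Since $(57\Lambda)^2\le\kappa/10$, this is the lower Hessian bound.

Finally, differentiating the normal density with mean $w_0$ and standard deviation $\sigma$ gives
$$\partial_{w_0}\log d=\frac{\tilde{\mathbb E}g}\sigma,\qquad \partial_\sigma\log d=\frac{\tilde{\mathbb E}g^2-1}\sigma.$$
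By (15), $|\partial_{w_0}\log d|\le3\Lambda/|w'|$ and $|\nabla_{w'}\log d|\le9\Lambda/|w'|$. These imply the last claim. $\square$

### B Maximum-norm estimates for the lifted subproblem

*Proof of Proposition 2.* (a) Let $i$ index a largest row of $V=U_\delta-U_{\delta'}$. Let $H$ be the mean of $\nabla^2\omega$ on the segment from $((U_{\delta'})_i,\delta')$ to $((U_\delta)_i,\delta)$. By Proposition 1, its condition number is at most $\kappa$. Put $a=(V_i,0)$ and $a'=(0,\delta-\delta')$. Subtracting the two instances of (6) and using (8) gives $a^\top H(a+a')\le0$. Hence $\|a\|_H\le\|a'\|_H$, and so $|V_i|\le\sqrt\kappa\,|\delta-\delta'|$.

(b) By homogeneity, Proposition 1 and the choice of $t_0$, the matrix $(\delta t_0\mathbf 1,0)$ solves (6) with $F=0$. Let $V=U_\delta-(\delta t_0\mathbf 1,0)$, with largest row $V_i$. Monotonicity of $\nabla\omega$ and (8) give
$$m_i|V_i|^2\le\langle V_i,F_i\rangle\le\Gamma_1m_i|V_i|.$$

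(c) Write $U_\delta=(x,L)$ and let $x_i$ be the smallest entry of $x$. Then $(Ax)_i\le m_ix_i$. Put $\sigma=|(L_i,\delta)|/\sqrt\Lambda$, and let $g$ be standard normal. The first column of (6) gives
$$\tau^{-1}\,\mathbb E(x_i+\sigma g)_-\le(1+\tau)x_i+\Gamma_1.$$
We have $\mathbb E(1+g)_->1/13$. If $x_i\le\sigma$, it would follow that $\sigma/(13\tau)\le2\sigma+\Gamma_1$. This contradicts (4), because $\sigma\ge\tau^{3/4}/\sqrt\Lambda$. Hence $x_i>\sigma\ge\delta/\sqrt\Lambda$. $\square$

### C Estimates for the example problem

**Proposition 7.** *In the setting of Section 5.2:*

*(a) at most $6\chi$ eigenvalues of $A^{-1}T^*T$ exceed $1/2$;*

*(b) for finitely many $w_j\in L^2(\Omega_{\rm left})$, the vector with entries $a_i=\big(\sum_j(T^*w_j)_i^2\big)^{1/2}$ satisfies $\|a\|_*\le\chi\big(\sum_j\|w_j\|_{L^2}^2\big)^{1/2}$.*

*Proof.* Let $\psi_i\ge0$ be the nodal basis functions and let $x_h=\sum_ix_i\psi_i$, so that $\|x\|_A^2=\gamma\|x_h\|_{H^1}^2$. The matrix $J_u$ represents the symmetric form
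$$\int_\Omega\rho_h\nabla v\cdot\nabla v'+(1+u_h^2)\,vv',$$
which dominates the $H^1$ inner product. The vector $J_\rho x$ represents the functional $v\mapsto\int_\Omega x_h\nabla u_h\cdot\nabla v$. Hence $\hat u=J_u^{-1}J_\rho x$ satisfies
$$\|\hat u\|_{H^1}\le\sqrt\gamma\,\chi\,\|x_h\|_{L^2}.$$

(a) We may assume $\chi>0$. Put $s=\sqrt2\,\chi$. The Neumann eigenvalues of $I-\Delta$ on $\Omega$ are $1+\pi^2(j^2+l^2)$ for integers $j,l\ge0$. At most $2s$ of them lie below $s$. Any $v\in H^1$ that is $L^2$-orthogonal to the corresponding eigenfunctions satisfies $\|v\|_{L^2}^2\le\|v\|_{H^1}^2/s$.

Impose this orthogonality on both $x_h$ and $\hat u$. This defines a subspace of codimension at most $4s\le6\chi$, on which
$$\|Tx\|_{L^2}^2\le\frac{\gamma\chi^2}{s}\|x_h\|_{L^2}^2\le\frac{\chi^2}{s^2}\|x\|_A^2=\tfrac12\|x\|_A^2.$$
The min-max principle gives the claim.

(b) We have $(T^*w_j)_i=\int_\Omega\psi_i\nabla u_h\cdot\nabla p_j$, where the discrete adjoint state $p_j$ satisfies $\|p_j\|_{H^1}\le\|w_j\|_{L^2}$. By Minkowski's inequality,
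$$a_i\le\bar a_i:=\sqrt\gamma\,\chi\int_\Omega\psi_i\Big(\sum_j|\nabla p_j|^2\Big)^{1/2}.$$
For every $x$, Cauchy-Schwarz gives $\bar a^\top x\le\chi\big(\sum_j\|w_j\|_{L^2}^2\big)^{1/2}\|x\|_A$. This bounds $\|\bar a\|_{A^{-1}}$, which dominates $\|a\|_*$. $\square$
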